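# Vanishing square-root terms in second-order mixed symmetric duality with cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The square-root terms in a pair of second-order mixed symmetric dual programmes are multiplied by $\varepsilon$ and $\varepsilon^a$, and $\varepsilon$ is sent to zero. We assume that the kernels are convex-concave quadratics, that the matrices under the roots are positive definite and that both limiting programmes are feasible. The cones are products of lines, half-lines and $N$ semidefinite or Lorentz cones of ranks $n_1,\dots,n_N$. The limit of the common optimal value is then a step function of $a$ which crosses the duality gap of the limiting pair. We prove that it has at most $\sum_l\binom{n_l}{2}$ jumps, each at a reduced fraction $m_1/m_2$ with $m_1+m_2\le 2^{\sum_l(n_l-1)}$. If the number of linear constraints is unrestricted, both bounds are attained, and a midpoint criterion decides exactly which fractions can occur. The method also shows that the least number of Lorentz cones in a second-order cone lift of the power cone with coprime weights $m_1,m_2$ is $\lceil\log_2(m_1+m_2)\rceil$.

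**Keywords:** symmetric duality, mixed second-order duality, square-root terms, duality gap, semidefinite cone, mediated set, cone lift

## INTRODUCTION

Symmetric dual programmes go back to Dantzig et al. [1] and were posed over cones by Bazaraa and Goode [2]. Mangasarian [3] introduced second-order duals, and Chandra et al. [4] joined the Wolfe and Mond-Weir models in one mixed pair. Kailey and Gupta [5] combined these features with square-root terms in both objectives. To recover earlier differentiable models, they set the matrices under the roots equal to zero.

It is natural to ask what happens when these matrices only tend to zero. Over non-polyhedral cones the differentiable pair may have a duality gap [6], which positive definite square-root terms close. If the terms carry factors $\varepsilon$ and $\varepsilon^a$, the limiting value then depends on $a$. *At how many values of $a$, and at which values, can it change?*

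The closest work is that of Tsuchiya et al. [7, 8], who perturbed both sides of a semidefinite programme. They proved that the optimal value has a limit along every ray, which is the case $a=1$. They also showed that the rays cross the whole gap when both singularity degrees are one, but not in general. We know of no bound on the number of changes and no description of their positions.

In this paper, both questions are answered for convex-concave quadratic kernels over products of lines, half-lines, semidefinite cones and Lorentz cones. Theorems 1 and 3 give the bounds, Theorem 2 gives the exact criterion, and Theorem 4 proves sharpness.

The criterion is a variant of the mediated sets of Reznick [9]. Wang [10] used such sets to determine the least size of a *simple* second-order cone representation of a bivariate geometric mean. Related midpoint inequalities describe generic tropical spectrahedra [11]. Our main step is to show that a midpoint structure is forced, with no assumption of simplicity or genericity. This also gives lower bounds for arbitrary lifts.

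## NOTATIONS AND PRELIMINARIES

The positive polar of a cone $X$ is $X^*$, and $|\cdot|$ is the Euclidean norm or the cardinality of a set. The letter $C$ denotes varying positive constants. For positive definite matrices, $S\asymp S'$ means $S\preceq CS'$ and $S'\preceq CS$.

The cone of positive semidefinite matrices of order $n$ has *rank* $n$. A Lorentz cone $\{(z_0,\bar z):|\bar z|\le z_0\}$ of dimension at least three has rank 2. It is described by semidefiniteness of the arrow matrix $\begin{pmatrix}z_0&\bar z^T\\ \bar z&z_0I\end{pmatrix}$. On the cone, all eigenvalues of this matrix except the smallest lie in $[z_0,2z_0]$.

We use the following facts [12, 13]:

- Sets defined by first-order formulas from semialgebraic data are semialgebraic, and semialgebraic selections exist.
- The graph of a semialgebraic function lies in the zero set of a non-zero polynomial.
- A semialgebraic function of small $\tau>0$ has a convergent Puiseux expansion. If the function is bounded, it tends to its constant term.

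**Definition 1.** Let $\mathcal T$ be the triangle with vertices $(0,0),(1,0),(0,1)$, and let $\Omega_1,\dots,\Omega_N\subset\mathcal T$ with $|\Omega_l|\le n_l$. A *midpoint* is the average of two distinct points, its *parents*, taken from the same $\Omega_l$. The list is a *scheme of type* $(n_1,\dots,n_N)$ if every point of every $\Omega_l$ is a vertex or a midpoint. Its *ratios* are the numbers $\omega_1/\omega_2$, where $(\omega_1,\omega_2)$ is a midpoint with positive coordinates.

Fix one pair of parents for each midpoint. The *walk* of the scheme moves from a midpoint to each of its parents with probability $1/2$, and stops at a vertex. One parent always has larger norm, so the walk stops in finite expected time. It is a martingale. Hence, started at $\omega$, it ends at $(1,0)$ with probability $\omega_1$ and at $(0,1)$ with probability $\omega_2$.

### Diagonal Scaling in a Fixed Basis

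**Lemma 1.** Let $S(\tau)\succ0$ be semialgebraic, with $S(\sigma\tau)\preceq CS(\tau)$ for $1\le\sigma\le2$ and small $\tau$. Then there are a constant basis and rationals $\gamma_i$ such that, in that basis,

$$\big[\tau^{(\gamma_i+\gamma_j)/2}S_{ij}(\tau)\big]\to\bar S\succ0\qquad(\tau\to0).$$

In particular, the eigenvalues of $S(\tau)$ are comparable to the numbers $\tau^{-\gamma_i}$.

**Proof.** The least singular value of $G(\tau)=S(\tau)^{1/2}$ exceeds a power of $\tau$. So a long enough truncation $\tilde G(\tau)=\sum_{i=1}^m\tau^{e_i}G_i$ of its Puiseux series, with $e_1<\dots<e_m$, satisfies $|\tilde G(\tau)v|\asymp|G(\tau)v|$ uniformly in $v$.

The functions $\sigma^{e_i}$ are linearly independent on $[1,2]$. Thus each $\tau^{e_i}G_i$ is a fixed linear combination of finitely many matrices $\tilde G(\sigma\tau)$. The hypothesis and the triangle inequality now give

$$v^TS(\tau)v\asymp\sum_i\tau^{2e_i}|G_iv|^2 .$$

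Put $N_j=\bigcap_{i<j}\ker G_i$, so that $N_1$ is the whole space and $N_{m+1}=\{0\}$. Write $N_j=U_j\oplus N_{j+1}$. For $v=\sum_j\tau^{-e_j}v_j$ with $v_j\in U_j$,

$$\tau^{e_i}G_iv=\sum_{j\le i}\tau^{e_i-e_j}G_iv_j\to G_iv_i ,$$

and $G_i$ is injective on $U_i$. Take a basis adapted to the $U_j$, with $\gamma=-2e_j$ on $U_j$. The scaled matrix is then comparable to the identity, and it converges because it is semialgebraic. ∎

## PROBLEM FORMULATION

Write $x=(x^1,x^2)$, $y=(y^1,y^2)$, $X=C_1\times C_2$ and $Y=C_3\times C_4$. As in [5], either block may be empty. Put

$$\|x\|=\sum_{i=1}^2\big((x^i)^TD_ix^i\big)^{1/2},\qquad \|y\|=\sum_{i=1}^2\big((y^i)^TE_iy^i\big)^{1/2}.$$

Replacing $D_i$ by $\varepsilon^2D_i$ and $E_i$ by $\eta^2E_i$ in [5], and rescaling $z^i$ and $w^i$, gives the following pair.

**Primal Problem (SMP)**

Minimise
$$f+g+\varepsilon\|x\|-\eta(y^2)^TE_2z^2-(y^1)^T[\nabla_{y^1}f+\nabla_{y^1y^1}f\,p]-\tfrac12p^T\nabla_{y^1y^1}f\,p-\tfrac12r^T\nabla_{y^2y^2}g\,r$$
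subject to $x\in X$, $(z^i)^TE_iz^i\le1$ and

$$-[\nabla_{y^1}f-\eta E_1z^1+\nabla_{y^1y^1}f\,p]\in C_3^*,\qquad-[\nabla_{y^2}g-\eta E_2z^2+\nabla_{y^2y^2}g\,r]\in C_4^*,\tag{1}$$

$$(y^2)^T[\nabla_{y^2}g-\eta E_2z^2+\nabla_{y^2y^2}g\,r]\ge0.\tag{2}$$

**Dual Problem (SMD)**

Maximise
$$f+g-\eta\|v\|+\varepsilon(u^2)^TD_2w^2-(u^1)^T[\nabla_{x^1}f+\nabla_{x^1x^1}f\,q]-\tfrac12q^T\nabla_{x^1x^1}f\,q-\tfrac12s^T\nabla_{x^2x^2}g\,s$$
subject to $v\in Y$, $(w^i)^TD_iw^i\le1$ and

$$\nabla_{x^1}f+\varepsilon D_1w^1+\nabla_{x^1x^1}f\,q\in C_1^*,\qquad\nabla_{x^2}g+\varepsilon D_2w^2+\nabla_{x^2x^2}g\,s\in C_2^*,$$

$$(u^2)^T[\nabla_{x^2}g+\varepsilon D_2w^2+\nabla_{x^2x^2}g\,s]\le0.$$

Here $f$ and $g$ are evaluated at $(x^1,y^1)$ and $(x^2,y^2)$ in SMP, and at $(u^1,v^1)$ and $(u^2,v^2)$ in SMD. We assume throughout that:

**(A1)** $f$ and $g$ are convex-concave quadratics. Dropping a constant,
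$$K(x,y)=f+g=\tfrac12x^TAx+c^Tx+y^T(b-Hx)-\tfrac12y^TBy,\qquad A,B\succeq0 .$$

**(A2)** $D_1,D_2,E_1,E_2$ are positive definite.

**(A3)** $C_1,\dots,C_4$ are products of lines, half-lines, semidefinite cones and Lorentz cones. The non-polyhedral factors of the four cones together have ranks $n_1,\dots,n_N$. We put $\nu=\sum_l(n_l-1)$.

**(A4)** Both programmes are feasible when $\varepsilon=\eta=0$. Their optimal values there are $P$ and $Q$ respectively.

Kernels as in (A1) satisfy the hypotheses of [5, Theorem 2], with the functionals $F(x,u;a)=(x-u)^Ta$ and zero moduli.

## RESULTS AND DISCUSSION

The first two lemmas are routine and serve to define the transition exponents. Put $K_{\varepsilon,\eta}=K+\varepsilon\|x\|-\eta\|y\|$.

**Lemma 2.** For $\varepsilon,\eta\ge0$, the values of SMP and SMD are $\inf_X\sup_YK_{\varepsilon,\eta}$ and $\sup_Y\inf_XK_{\varepsilon,\eta}$. If $(\varepsilon,\eta)\ne(0,0)$, they have a common finite value $V(\varepsilon,\eta)$, non-decreasing in $\varepsilon$ and non-increasing in $\eta$. Moreover,

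$$V(\varepsilon,0+)=V(\varepsilon,0)\downarrow P\ \ (\varepsilon\downarrow0),\qquad V(0+,\eta)=V(0,\eta)\uparrow Q\ \ (\eta\downarrow0).\tag{3}$$

**Proof.** Put $\hat y=y+(p,r)$, $Ez=(E_1z^1,E_2z^2)$ and
$$t=\tfrac12x^TAx+c^Tx+\tfrac12\hat y^TB\hat y .$$
On expansion, the objective of SMP equals $t+\varepsilon\|x\|$ plus the left side of (2), and (1) involves $y,p,r$ only through $\hat y$. Nothing is lost by taking $y=0$, so the value of SMP is

$$\inf\{t+\varepsilon\|x\|:\ x\in X,\ Hx-b+B\hat y+\eta Ez\in Y^*,\ (z^i)^TE_iz^i\le1\}.\tag{4}$$

For fixed $x$, this is the Fenchel dual of $\sup_{y\in Y}K_{\varepsilon,\eta}(x,y)$. The two values agree because $K_{\varepsilon,\eta}(x,\cdot)$ is finite and concave [14]. SMD is treated symmetrically.

By (A4), some $K(\cdot,y_0)$ with $y_0\in Y$ is bounded below on $X$. So $K_{\varepsilon,\eta}(\cdot,y_0)$ is coercive when $\varepsilon>0$. For a continuous convex-concave function on closed convex sets, one such coercive section gives $\inf\sup=\sup\inf$ [15, Ch. VI, Proposition 2.3]. The case $\eta>0$ is symmetric, and (A4) makes the values finite.

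Monotonicity is clear. Interchanging two suprema gives $V(\varepsilon,0+)=V(\varepsilon,0)$, and interchanging two infima gives $V(\varepsilon,0)\downarrow P$. The rest of (3) is symmetric. ∎

**Lemma 3.** There are $k\ge0$, numbers $Q=\lambda_0<\dots<\lambda_k=P$ and rationals $0<a_1<\dots<a_k$ with the following properties, where $a_0=0$ and $a_{k+1}=\infty$.

*(i)* If $a_j<a<a_{j+1}$ and $s>0$, then $V(\varepsilon,s\varepsilon^a)\to\lambda_j$ as $\varepsilon\to0$.

*(ii)* The limit $\Lambda_j(s)=\lim_{\varepsilon\to0}V(\varepsilon,s\varepsilon^{a_j})$ exists, with $\Lambda_j(0+)\ge\lambda_j$ and $\Lambda_j(\infty)\le\lambda_{j-1}$.

**Proof.** By (3) and monotonicity, all cluster values of $V$ at the origin lie in $[Q,P]$. This settles the case $P=Q$.

For $Q<\lambda<P$, put $e_\lambda(\varepsilon)=\sup\{\eta\le1:V(\varepsilon,\eta)\ge\lambda\}$. By (3), this semialgebraic function is positive and tends to zero with $\varepsilon$. Hence $e_\lambda(\varepsilon)\sim c_\lambda\varepsilon^{a(\lambda)}$ with $c_\lambda>0$ and rational $a(\lambda)>0$.

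A non-zero polynomial vanishes at all points $(\lambda,\varepsilon,e_\lambda(\varepsilon))$, and it stays non-zero when $\lambda$ is fixed outside a finite set. Two of its monomials must then have the same order in $\varepsilon$. So the non-decreasing function $a(\lambda)$ takes finitely many values. Let $(\lambda_{j-1},\lambda_j)$ be its maximal open intervals of constancy, with values $a_j$. Both claims follow because $V\ge\lambda$ for $\eta<e_\lambda$ and $V<\lambda$ for $e_\lambda<\eta\le1$. ∎

We call $a_1,\dots,a_k$ the **transition exponents** of the pair. They will be controlled through a more general object.

**Definition 2.** A *system of type* $(n_1,\dots,n_N)$ consists of an affine block diagonal symmetric matrix $\mathcal L(\xi)$, with feasible set $\mathcal W=\{\xi:\mathcal L(\xi)\succeq0\}$, and functions $\rho,\zeta,t$ such that:

**(S1)** Apart from scalar blocks, $\mathcal L$ has $N$ blocks. The $l$-th has order $n_l$, or it is an arrow matrix and $n_l=2$.

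**(S2)** $\rho$ and $\zeta$ are affine and non-negative on $\mathcal W$, and $\zeta(\bar\xi)=0$ for some $\bar\xi\in\mathcal W$.

**(S3)** $t=\ell+|h|^2$ with $\ell$ and $h$ affine, and $\ell\ge-C(1+|h|)$ on $\mathcal W\cap\{\zeta\le1\}$.

By (S3), $t$ is bounded below on this last set, and $\ell$ and $h$ are bounded on any part of it where $t$ is bounded above. For large $R$, small $\eta$, rational $a>0$ and $\beta>0$, put

$$\Phi(R,\eta)=\inf\{t(\xi):\xi\in\mathcal W,\ \rho(\xi)\le R,\ \zeta(\xi)\le\eta\},\qquad\Psi_a(\beta)=\lim_{\tau\to0}\Phi(\beta/\tau,\beta\tau^a).$$

The number $a$ is *critical* if the non-increasing function $\Psi_a$ is not constant.

**Lemma 4.** A system of type $(n_1,\dots,n_N)$ has at most $\sum_l\binom{n_l}2$ critical numbers. Each of them is a ratio of a scheme of that type.

**Proof.** Restrict $\xi$ to the affine hull of $\mathcal W$, and compress each block to its range at a relative interior point of $\mathcal W$. An arrow block is either unchanged or becomes a multiple of a fixed matrix. In the latter case it is replaced by a scalar block or deleted. We may thus assume that $\mathcal L\succ0$ somewhere. Let $d$ be the order of $\mathcal L$.

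Take any finite set of critical numbers. For each $a$ in it, choose $\beta'<\beta$ with $\Psi_a(\beta)<\Psi_a(\beta')$. Choose also a semialgebraic curve $\xi^*(\tau)$, feasible for $\Phi(\beta/\tau,\beta\tau^a)$, with $t(\xi^*(\tau))\to\Psi_a(\beta)$. Fix an integer $M\ge2$ such that $M>2^da$ and $|\xi^*(\tau)|=o(\tau^{-M})$ for all these $a$.

*Step 1: a largest feasible matrix.* Let

$$\mathcal B(R,\eta)=\{\xi\in\mathcal W:\ \rho\le R,\ \zeta\le\eta,\ t\le t(\bar\xi)+1,\ |\xi|\le R^M\}.$$

For large $R$ and $\eta>0$, this set is compact and convex, and it contains points near $\bar\xi$ with $\mathcal L\succ0$. Let $Z(R,\eta)$ be the unique matrix of largest determinant in $\mathcal L(\mathcal B(R,\eta))$. It is semialgebraic in $(R,\eta)$. The first-order condition is $\operatorname{tr}(Z^{-1}\mathcal L(\xi))\le d$, so

$$\mathcal L(\xi)\preceq dZ(R,\eta)\qquad\text{for all }\xi\in\mathcal B(R,\eta).\tag{5}$$

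The sets $\mathcal B$ increase in both arguments. Also, with $\delta=2^{-M-1}$ and $R$ large, the map $\xi\mapsto\delta\xi+(1-\delta)\bar\xi$ sends $\mathcal B(2R,2\eta)$ into $\mathcal B(R,\eta)$. Hence (5) gives

$$Z(R,\eta)\preceq dZ(R',\eta')\quad(R\le R',\ \eta\le\eta'),\qquad Z(2R,2\eta)\preceq CZ(R,\eta).\tag{6}$$

In a given block, let the eigenvalues of $Z(1/\tau,\tau^a)$, listed decreasingly, be comparable to $\tau^{-\gamma_i(a)}$. We call the $\gamma_i(a)$ the *orders* of that block. The $l$-th non-scalar block has at most $n_l$ distinct orders. A number is *split* if it is the average of two unequal orders of one block.

*Step 2: extracting one term.* Fix one of the chosen $a$. Let $\xi^c(\tau)\in\mathcal B(\beta/\tau,\beta\tau^a)$ be a semialgebraic choice of a point of largest determinant. Put $\xi(\tau)=(1-\delta')\xi^*(\tau)+\delta'\xi^c(\tau)$, with $\delta'>0$ so small that

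$$\lim t(\xi(\tau))<\Psi_a(\beta')\le t(\bar\xi).\tag{7}$$

By (5) and (6), $S(\tau)=\mathcal L(\xi(\tau))\asymp Z(1/\tau,\tau^a)$, and every block of $S$ satisfies the hypothesis of Lemma 1. Use the basis and scaling of that lemma in each block. The scaled matrix tends to some $\bar S\succ0$, and the exponents are the orders $\gamma_i=\gamma_i(a)$.

Expand $\xi(\tau)=\sum_\gamma\xi_\gamma\tau^{-\gamma}$ and $S(\tau)=\sum_\gamma S_\gamma\tau^{-\gamma}$. Then $S_0=\mathcal L(\xi_0)$, and for $\gamma\neq0$ the matrix $S_\gamma$ is the linear part of $\mathcal L$ applied to $\xi_\gamma$.

Within a block, the $(i,j)$ entry of $S_\gamma$ vanishes if $2\gamma>\gamma_i+\gamma_j$, and it equals $\bar S_{ij}$ if $2\gamma=\gamma_i+\gamma_j$. After scaling, the single term $S_\gamma\tau^{-\gamma}$ therefore tends to the matrix $\bar S^\gamma$ given in each block by

$$\bar S^\gamma_{ij}=\begin{cases}\bar S_{ij},&\gamma_i+\gamma_j=2\gamma,\\0,&\text{otherwise.}\end{cases}$$

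If $\gamma$ is not split, then $\bar S^\gamma$ is a principal submatrix of $\bar S$ padded with zeros. In that case $\bar S^\gamma\succeq0$, and $\bar S^\gamma\ne0$ if $\gamma$ is an order.

*Step 3: zero is split.* Suppose not. For $0<\delta<\beta'/\beta$, put $\xi'=\delta\xi(\tau)+(1-\delta)\xi_0$. The scaled matrix $\mathcal L(\xi')$ tends to $\delta\bar S+(1-\delta)\bar S^0\succ0$, so $\xi'\in\mathcal W$ for small $\tau$.

Along $\xi(\tau)$ the functions $\zeta,\ell,h$ are bounded, so they tend to their values at $\xi_0$. It follows that

$$\rho(\xi')\le\delta\beta/\tau+O(1),\qquad\zeta(\xi')\le\delta\beta\tau^a,\qquad\lim t(\xi')=\lim t(\xi(\tau)).$$

Thus $\xi'$ is eventually feasible for $\Phi(\beta'/\tau,\beta'\tau^a)$, contrary to (7).

*Step 4: counting.* Let $0<a'<a$ be rational. Compare $Z(1/\tau,\tau^a)$ by (6) with $Z(1/\tau,\tau^{a'})$, and with $Z(1/\sigma,\sigma^{a'})$ for $\sigma=\tau^{a/a'}$. This gives

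$$\gamma_i(a')\ge\gamma_i(a),\qquad\gamma_i(a')\ge(a'/a)\gamma_i(a).$$

Hence, if $\gamma_i(a)=-\gamma_j(a)>0$, then

$$\gamma_i(a')+\gamma_j(a')\ge(1-a'/a)\gamma_i(a)>0 .$$

So each pair $i<j$ in a block splits zero for at most one $a$. In an arrow block, only the pair formed by the largest and smallest eigenvalues need be counted. By Step 3, our finite set has at most $\sum_l\binom{n_l}2$ elements.

*Step 5: every order $\gamma\notin\{0,1,-a,M\}$ is split.* Suppose that such a $\gamma$ is not split. For fixed $\mu>0$, put $\xi'=\xi(\tau)+\mu\xi_\gamma\tau^{-\gamma}$. The scaled matrix $\mathcal L(\xi')$ tends to $\bar S+\mu\bar S^\gamma\succ0$.

Along $\xi(\tau)$ we have

$$\ell,h=O(1),\qquad\rho=O(\tau^{-1}),\qquad\zeta=O(\tau^a),\qquad\xi=O(\tau^{-M}).$$

Since $\gamma\notin\{0,1,-a,M\}$, the $\tau^{-\gamma}$ term in each of these expansions is either absent or of strictly smaller size than the displayed bound. With (7), this shows that $\xi'\in\mathcal B(2\beta/\tau,2\beta\tau^a)$ for small $\tau$.

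By (5) and (6), $\mathcal L(\xi')\preceq CS(\tau)$ with $C$ independent of $\mu$. Therefore $\bar S+\mu\bar S^\gamma\preceq C\bar S$ for every $\mu>0$. This is impossible, because $0\ne\bar S^\gamma\succeq0$.

*Step 6: the scheme.* Consider the following random walk on the orders. It starts at $\gamma^*$ or $-\gamma^*$ with equal probabilities, where $\gamma^*>0$ and this pair splits zero. It stops at $0,1,-a$ or $M$. From any other order it moves, with equal probabilities, to one of two fixed orders that split it. One of these is larger, so the walk stops almost surely. It is a martingale with mean zero.

If $M$ could be reached, it would be reached with probability at least $2^{-d}$. The mean would then be at least $2^{-d}M-a>0$. So $M$ cannot be reached.

For a reachable order $\gamma$, let $\omega(\gamma)\in\mathcal T$ consist of the probabilities of ending at $1$ and at $-a$ when starting from $\gamma$. Then $\gamma=\omega_1-a\omega_2$, so $\omega$ is injective. It sends the stopping values to vertices and preserves the averages used by the walk.

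The images of the reachable orders of the non-scalar blocks therefore form a scheme of the required type. The midpoint of $\omega(\gamma^*)$ and $\omega(-\gamma^*)$ satisfies $\omega_1=a\omega_2$ and $\omega_1\ge\gamma^*/2>0$. Thus $a$ is a ratio of this scheme. ∎

**Theorem 1 (Number of transitions)**

Under (A1)-(A4), the pair has at most $\sum_l\binom{n_l}2$ transition exponents.

**Proof.** Take $\xi=(x,\hat y,e,\rho,\zeta)$ and $t$ as in (4). Let $\mathcal W$ be defined by

$$x\in X,\qquad Hx-b+B\hat y+e\in Y^*,\qquad|x_i|\le\rho,\qquad|e_i|\le\zeta .$$

Writing equations as pairs of scalar inequalities gives (S1). Primal feasibility gives (S2).

Dual feasibility provides $y_0\in Y$ and $\hat x$ with $A\hat x+c-H^Ty_0\in X^*$. On $\mathcal W$ we then have

$$c^Tx\ge y_0^THx-\hat x^TAx\ge y_0^T(b-B\hat y-e)-\hat x^TAx .$$

This is (S3) with $\ell=c^Tx$ and $h=(A^{1/2}x,B^{1/2}\hat y)/\sqrt2$.

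Since $t$ is bounded below, nearly optimal points of (4) have $\varepsilon\|x\|\le C$ for small $\varepsilon,\eta$. By (A2) and the equivalence of norms, there is a constant $\kappa$ such that, for small $\varepsilon,\eta>0$ and large $R$,

$$\Phi(\kappa/\varepsilon,\kappa\eta)\le V(\varepsilon,\eta),\qquad V(\varepsilon,\kappa\eta)\le\Phi(R,\eta)+\kappa\varepsilon R .\tag{8}$$

For $a=a_j$, it follows that

$$\Lambda_j(\kappa\beta)-\kappa\beta\le\Psi_a(\beta)\le\Lambda_j\big((\beta/\kappa)^{a+1}\big).$$

By Lemma 3(ii), $\Psi_a(0+)\ge\lambda_j>\lambda_{j-1}\ge\Psi_a(\infty)$. So every transition exponent is critical, and Lemma 4 applies. ∎

**Theorem 2 (Exact criterion)**

Fix a list of semidefinite and Lorentz cones of ranks $n_1,\dots,n_N$. Consider the pairs satisfying (A1)-(A4) with these non-polyhedral factors and any number of lines and half-lines.

A number $a$ is a transition exponent of some such pair if and only if it is a ratio of a scheme of type $(n_1,\dots,n_N)$. Moreover, the ratios of any one scheme are precisely the transition exponents of one such pair with a bilinear kernel.

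**Proof.** Necessity follows from Lemma 4 and the proof of Theorem 1.

Conversely, take a scheme, and let $\Theta$ be the set of its midpoints with positive coordinates. Introduce a free variable $x_\omega$ for each vertex and each midpoint, and a free variable $\theta_\omega$ for each $\omega\in\Theta$. Minimise $-\sum_\Theta\theta_\omega$ subject to

$$\big[x_{(\omega+\omega')/2}\big]_{\omega,\omega'\in\Omega_l}\succeq0\ \ (1\le l\le N),\qquad|x_{(0,0)}|\le1,\qquad x_{(0,1)}=0,\qquad\theta_\omega\le1,\qquad\theta_\omega\le x_\omega .$$

Pad the matrices with zeros where necessary. For a Lorentz factor, use a section of it isomorphic to the $2\times2$ semidefinite cone.

The Lagrangian of this problem is a bilinear kernel. Place it in either block of the mixed pair, with identity matrices under the roots. The origin is primal feasible. Unit multipliers on the constraints $\theta_\omega\le1$ give a finite dual value, so (A4) holds by the first assertion of Lemma 2, whose proof does not use (A4).

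Let $R\ge1\ge\eta>0$ and $m_\omega=R^{\omega_1}\eta^{\omega_2}$. The choice $x_\omega=m_\omega$ makes each matrix semidefinite of rank at most one. It violates only the constraint $x_{(0,1)}=0$, and does so by $\eta$. Hence $\Phi(R,\eta)\le-\sum_\Theta\min(1,m_\omega)$.

For any point feasible for $\Phi(R,\eta)$, put $u_\omega=(|x_\omega|+\eta)/m_\omega$. At the vertices, $u_\omega\le C$. The $2\times2$ minors give $u_\omega\le C(u_{\omega'}u_{\omega''})^{1/2}$ at a midpoint with parents $\omega',\omega''$. Take logarithms and average along the walk of the scheme. Its expected duration is finite, so $u_\omega\le C$ for all $\omega$. Thus

$$-\sum_\Theta\min(1,Cm_\omega)-O(\eta)\le\Phi(R,\eta)\le-\sum_\Theta\min(1,m_\omega).$$

Apply (8), taking $R=\delta/\varepsilon$ with arbitrarily small $\delta>0$ in its second inequality. Whenever $a$ is not a ratio, we obtain

$$V(\varepsilon,\varepsilon^a)\to-\big|\{\omega\in\Theta:\ \omega_1/\omega_2>a\}\big| .$$

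This function of $a$ jumps exactly at the ratios. ∎

**Theorem 3 (Position of transitions)**

Every ratio of a scheme of type $(n_1,\dots,n_N)$, and hence every transition exponent under (A1)-(A4), has the reduced form $m_1/m_2$ with

$$m_1+m_2\le2^\nu .$$

If all $n_l=2$, then every positive fraction with $m_1+m_2\le2^N$ is a transition exponent of some pair as in Theorem 2.

**Proof.** Let the ratio come from a midpoint $\omega$. Run the walk from $\omega$, recording also the set from which each parent is taken. Its states are an initial state and the pairs $(l,\omega')$ with $\omega'\in\Omega_l$.

Let $\Pi$ consist of the rows of the transition matrix belonging to non-stopping states. Each row has two entries $1/2$, both in columns with the same index $l$, and is zero elsewhere.

Every minor of $\Pi$ lies in $2^{-\nu}\mathbb Z$. Indeed, a non-zero minor is, up to sign, a product over $l$ of minors of sizes $k_l\le n_l$. If $k_l<n_l$, the factor lies in $2^{-(n_l-1)}\mathbb Z$. If $k_l=n_l$, its columns add up to a column of ones, and the same conclusion holds.

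Let $\Pi_0$ be the square submatrix on the non-stopping states. Its spectral radius is less than one, so

$$\Delta=\det(I-\Pi_0)=\exp\Big(-\sum_{j\ge1}\frac{\operatorname{tr}\Pi_0^j}{j}\Big)\in(0,1].$$

By Cramer's rule and expansion in the columns, $\Delta$ times the probability of ending in a given state is a signed sum of minors of $\Pi$. Therefore $2^\nu\Delta\omega_1$ and $2^\nu\Delta\omega_2$ are positive integers with sum at most $2^\nu$. This proves the bound.

For the converse we use the halving procedure of Morenko et al. [16]. The target $(m_1,m_2)/2^N$ is an average of the three vertices with integer weights $m_1$, $m_2$ and $2^N-m_1-m_2$.

Suppose the target is an average of affinely independent points $\omega^1,\omega^2,\omega^3$ with non-negative integer weights $k_1,k_2,k_3$ of sum $2^j>1$. If the weights are not all even, exactly two are odd, say $k_1\le k_2$. Record the set $\{\omega^1,\omega^2\}$ and replace $\omega^1$ by its midpoint. The weights become $2k_1$, $k_2-k_1$ and $k_3$. In either case all weights are now even, and we halve them.

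After $N$ rounds the target is one of the three current points. It is not a vertex, so it is a midpoint of the recorded sets. These form a scheme with at most $N$ two-point sets, and Theorem 2 applies. ∎

**Theorem 4 (Sharpness)**

For every non-empty list of semidefinite and Lorentz factors, some pair as in Theorem 2 has exactly $\sum_l\binom{n_l}2$ transition exponents, one of which is $2^\nu-1$.

**Proof.** We use a repeated square-root chain, as in the example of Sturm [17]. Identify $\mu\in[0,1]$ with $(1-\mu,\mu)\in\mathcal T$. Put $\nu_l=\sum_{i\le l}(n_i-1)$ and

$$\Omega_l=\{0\}\cup\{2^{-j}:\ \nu_{l-1}\le j<\nu_l\}.$$

Each $2^{-j}$ with $1\le j\le\nu$ is the midpoint of $0$ and $2^{-(j-1)}$, which lie in a common set. So this is a scheme.

Its midpoints are the numbers $2^{-j-1}$, together with the numbers $2^{-j-1}+2^{-j'-1}$ for $j<j'$ belonging to the same set. Binary expansion shows that they are all different, so there are $\sum_l\binom{n_l}2$ of them. Their ratios $(1-\mu)/\mu$ are also different, and $\mu=2^{-\nu}$ gives $2^\nu-1$. Theorem 2 completes the proof. ∎

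### Special Cases

1. If $N=0$, there is no transition and $P=Q$. This is the duality theorem of convex quadratic programming. With a single Lorentz cone of any dimension, the only possible exponent is $a=1$.

2. With two Lorentz cones, the possible exponents are exactly $1/3,1/2,1,2,3$, and at most two occur in one pair.

3. With one semidefinite cone of order three, the possible exponents are exactly $1/3,1,3$, and all three can occur together. Indeed, a scheme with a ratio must then contain $(1,0)$ and $(0,1)$, and any third point is $(0,0)$ or $(1/2,1/2)$.

4. For a feasible pair of standard semidefinite programmes of order $n$, Tsuchiya et al. [7, 8] study
$$v(\varepsilon,\eta)=\min\{\langle G+\varepsilon I,S\rangle:\ \mathcal A(S)=b+\eta\mathcal A(I),\ S\succeq0\}.$$
This function also satisfies (8), up to an additive $O(\eta)$. The reason is that a residual of size $\eta$ can be turned into $\kappa\eta\mathcal A(I)$ by adding a semidefinite matrix of norm $O(\eta)$. By Lemma 3(i), $v(\varepsilon,\varepsilon^a)$ and $V(\varepsilon,\varepsilon^a)$ have the same limit away from the transition exponents. That limit therefore has at most $\binom n2$ jumps, all at fractions with $m_1+m_2\le2^{n-1}$.

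Lemma 4 also applies to representations of convex sets. A *lift of type* $(n_1,\dots,n_N)$ expresses a set as an affine image of the solution set of semidefinite or Lorentz constraints of these ranks, together with any number of linear constraints.

**Corollary (Sizes of lifts)**

*(i)* Let $m_1,m_2$ be coprime positive integers. Every lift of the power cone
$$\{(u,v,s)\ge0:\ s^{m_1+m_2}\le u^{m_1}v^{m_2}\}$$
satisfies $\sum_l(n_l-1)\ge\log_2(m_1+m_2)$. The least number of Lorentz cones in a second-order cone lift of it is $\lceil\log_2(m_1+m_2)\rceil$.

*(ii)* Every lift of
$$\Big\{(u,v,s):\ u,v\ge0,\ s\le\sum_{j=1}^k\min\big(1,u^{j/(k+1)}v^{1-j/(k+1)}\big)\Big\}$$
satisfies $\sum_l\binom{n_l}2\ge k$. The least number of Lorentz cones in a second-order cone lift of it is $k$.

**Proof.** A lift is a system with $\rho=u$, $\zeta=v$ and $t=-s$, after adding the constraint $s\le1$ in (i).

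In (i), $\Psi_a(\beta)=-\min(1,\beta)$ for $a=m_1/m_2$. The lower bound follows from Lemma 4 and Theorem 3. The matching upper bound is known [10, 16]. It comes from the halving procedure applied to $s^{2^N}\le u^{m_1}v^{m_2}s^{2^N-m_1-m_2}$.

In (ii), each of the $k$ numbers $j/(k+1-j)$ is critical in the same way, and Lemma 4 gives the lower bound. For the upper bound, take $x_0=v$, $x_{k+1}=u$ and $x_j\ge0$, and impose the $k$ constraints $x_j^2\le x_{j-1}x_{j+1}$. The largest possible values $x_j=u^{j/(k+1)}v^{1-j/(k+1)}$ are attained simultaneously, and the remaining constraints are linear. ∎

Part (i) extends the exact count of Wang [10] from simple representations to all second-order cone lifts. It also shows that a single matrix inequality needs order at least $1+\log_2(m_1+m_2)$. For comparison, the general bound from algebraic degree [18] is the square root of the logarithm of the degree.

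## CONCLUSIONS

Under (A1)-(A4), the limiting value of the mixed second-order pair crosses the duality gap at no more than $\sum_l\binom{n_l}2$ exponents. Each is a fraction with $m_1+m_2\le2^\nu$. Both bounds are attained, and midpoint schemes describe exactly the exponents that can occur.

The criterion concerns one exponent at a time. We have not determined all sets of exponents that can occur together in one pair. Non-quadratic kernels and other families of cones have not been treated.
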